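\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,mathrsfs}
\usepackage{algorithm,algorithmic}

\def\RR{{\mathbb R}}
\def\NN{{\mathbb N}}
\def\EE{{\mathbb E}}
\def\dd{\,\mathrm{d}}
\def\ii{\mathrm{i}}
\def\cG{{\mathcal G}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cM{{\mathcal M}}
\def\cN{{\mathcal N}}
\def\cR{{\mathcal R}}
\def\cV{{\mathcal V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sch}{Sch}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{One realization determines the spectrum of a warped and modulated Gaussian signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary Gaussian signal is recorded once, after an unknown time warping and an unknown amplitude modulation. We prove that its power spectrum can be estimated consistently as the recording grows, up to the unavoidable dilation and gain. The deformation need not vary slowly, white noise may be present, and the result covers cases where the deformation itself cannot be recovered. For analytic deformations it applies to every spectral density in $L^p$, $p>1$. For smooth deformations, only spectra with an indeterminate moment problem are left out. For noiseless band-limited signals we also give an explicit estimator, which needs only uniform continuity of the amplitude and of the warping speed. Under smooth deformations it recovers each normalized spectral moment at the rate $T^{-1/2}$, up to logarithms.
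\end{abstract}

\begin{IEEEkeywords}
Nonstationary signals, time warping, amplitude modulation, spectral estimation, identifiability, Gaussian mixtures
\end{IEEEkeywords}

\section{Introduction}
\label{se:intro}

The sound of an accelerating engine, of a gust of wind or of a moving source can be described as a stationary signal played at a changing speed and loudness. The power spectrum of the stationary signal characterizes the source, and the two deformations describe what happens to it. Spectral analysis of such a sound consists in recovering that spectrum from a single recording.

Clerc and Mallat~\cite{CM} studied the stochastic time warping model and obtained a consistent estimator of the deformation in a fine-scale limit, for covariances with a power singularity at the origin. Fine-scale results for planar fields are given in~\cite{AS,AC}. Perrin and Senoussi~\cite{PS} studied uniqueness of the warping when the nonstationary covariance is known. For audio signals, Omer and Torr\'esani~\cite{OT} estimated warping and spectrum together by approximate maximum likelihood. Meynard and Torr\'esani~\cite{MT} added amplitude modulation in the JEFAS algorithm. Their analysis uses a wavelet approximation whose error is small for slowly varying deformations, and it bounds the bias of the spectrum estimate by the error made on the deformation. Later algorithms~\cite{MT2,PM} perform better numerically on fast warpings. Spectral estimation has also been studied under a known modulating sequence~\cite{Gu} and under small sampling jitter~\cite{TR}.

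To our knowledge, it has remained open whether the problem posed in~\cite{MT} has a consistent solution at all. There is a good reason for doubt. Every additional second of signal brings a new piece of unknown deformation, so a longer recording need not reduce the error on the deformation. Whatever is left after unwarping then blurs the spectrum by a fixed amount. This is an incidental parameter problem in the sense of Neyman and Scott~\cite{NS}.

In this paper we show that the problem does have a consistent solution. We construct an estimator which converges almost surely to the spectrum, up to dilation, with no slow variation assumption and no parametric model for the spectrum or the deformation (Theorem~\ref{th:main}). It rests on a uniqueness theorem: the law of a randomly deformed stationary Gaussian signal determines the spectrum, although the law of the deformation is unknown (Theorem~\ref{th:ident}). For smooth signals we exhibit pairs of nonlinear statistics whose expectations are multiplied by the same factor under any deformation. Their ratios give an explicit estimator, with rates (Theorem~\ref{th:rates}). Finally, we show that the deformation cannot in general be estimated consistently, even if the spectrum is known (Proposition~\ref{pr:ou}).

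Section~\ref{se:notations} fixes the notation. Section~\ref{se:estimation} states the main results, describes the explicit estimator and gives its performances. Section~\ref{se:examples} contains examples. The proofs of the theorems are in the appendices.

\section{Notations and background}
\label{se:notations}

\subsection{Random signals and spectral measures}
Throughout, $X$ is a measurable version of a real, zero-mean, mean-square continuous stationary Gaussian process. Its variance can be absorbed in the amplitude, so we set it to one and write
\[
\rho(t)=\EE\,X(t)X(0)=\int e^{\ii\xi t}\dd\eta(\xi),
\]
where the spectrum $\eta$ is a symmetric probability measure. Norms $\|\cdot\|$ are $L^2$ norms, and test functions are real elements of $C_c^\infty(\RR)$. The letters $C,c$ denote positive constants which may change from line to line. Let
\[
q(T)=\sup_\xi\eta([\xi,\xi+1/T]).
\]
The measure $\eta$ is atomless if and only if $q(T)\to0$. Denote by $\cE_N$ the set of spectra with $q(T)\le NT^{-1/N}$ for all $T\ge1$, and call $\eta$ \emph{diffuse} if it belongs to some $\cE_N$. By H\"older's inequality, any spectrum with a density in $L^p$, $p>1$, is diffuse.

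The \emph{shape} $[\eta]$ of an atomless spectrum is its unique dilate such that $\int e^{-\xi^2}\dd[\eta]=1/2$. The map $\eta\mapsto[\eta]$ is weakly continuous on atomless spectra.

\subsection{Spectral moments}
We call $\eta$ \emph{rough} if one of its absolute moments is infinite. Otherwise it is \emph{determinate} if no other measure has the same moments, and \emph{indeterminate} if one does. Rational and Mat\'ern spectra are rough. Band-limited and exponentially decaying spectra are determinate. The density $ce^{-|\xi|^{1/2}}$ is indeterminate~\cite{Akh}.

For atomless $\eta$ with enough moments, let $\sigma_k>0$ be the conditional standard deviation of $X^{(k)}(0)$ given $X(0),\dots,X^{(k-1)}(0)$. It is also the norm of the monic orthogonal polynomial of degree $k$ in $L^2(\eta)$. Put
\begin{equation}
\label{eq:rk}
\beta_k=\frac{\sigma_k}{\sigma_{k-1}},\qquad
r_k=\frac{\beta_{k+1}}{\beta_k}=\frac{\sigma_{k-1}\sigma_{k+1}}{\sigma_k^2},\qquad k\ge1 .
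\end{equation}
If $\mathbf J$ is the symmetric tridiagonal (Jacobi) matrix with zero diagonal and off-diagonal entries $\beta_1,\beta_2,\dots$, then $m_n=\int\xi^n\dd\eta=(\mathbf J^n)_{00}$~\cite{Akh}. A dilation of $\eta$ multiplies all the $\beta_k$ by one constant. Hence the sequence $(r_k)$ encodes the moments of $\eta$ up to dilation. For instance, $r_1^2=m_4/m_2^2-1$ is a measure of relative bandwidth.

\subsection{Deformations}
The operators of~\cite{MT} are $\mathscr A_ax=ax$ and $\mathscr D_\gamma x=\sqrt{\gamma'}\,x\circ\gamma$. We set $b=a\sqrt{\gamma'}$ and call $g=(b,\gamma)$ a \emph{deformation}. By stationarity we may take $\gamma(0)=0$. The control conditions of~\cite{MT} amount to
\begin{equation}
\label{eq:control}
N^{-1}\le b(t)\le N,\qquad N^{-1}\le\gamma'(t)\le N,\qquad t\in\RR,
\end{equation}
for some integer $N$.

Fix any sequence $B=(B_n)_{n\ge1}$ with $B_n\ge1$. Let $\cG_N$ be the set of smooth deformations which satisfy~\eqref{eq:control} and
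\[
\|b^{(n)}\|_\infty\le N^nB_n,\qquad\|\gamma^{(n+1)}\|_\infty\le N^nB_n,\qquad n\ge1,
\]
and let $\cG(B)=\bigcup_N\cG_N$. Each $\cG_N$ is compact for locally uniform convergence of all derivatives. It is invariant under the shifts $g_t=(b(t+\cdot),\gamma(t+\cdot)-\gamma(t))$. In the \emph{analytic case} $B_n=n!$, the derivative bounds say that $b$ and $\gamma'$ are bounded and holomorphic on some strip around the real axis.

The class $\cG(B)$ is invariant under $(b,\gamma')\mapsto(b(\lambda\cdot),\gamma'(\lambda\cdot))$ for every $\lambda>0$. It therefore puts no limit on the speed of the deformation relative to the frequencies of $X$.

\section{Spectrum estimation under unknown deformations}
\label{se:estimation}

\subsection{Model and main results}
The deformed signal is
\begin{equation}
\label{eq:model}
Y(t)=\mathscr A_a\mathscr D_\gamma X(t)=b(t)X(\gamma(t)).
\end{equation}
We observe one realization of $Y+\sigma_WW$ on $[0,T]$, where $W$ is an independent Gaussian white noise and $\sigma_W\ge0$ is known, as in~\cite{MT}. The deformation is deterministic and does not depend on $T$. A dilation of $\eta$ can be compensated by multiplying $\gamma$ by a constant, so at most $[\eta]$ can be recovered.

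\begin{theorem}
\label{th:main}
Fix $B$ and $\sigma_W$. There is an estimator $\hat\eta_T$, a measurable function of the observation on $[0,T]$, with the following property. For every $g\in\cG(B)$ and every diffuse spectrum $\eta$ which is rough or determinate,
\[
\hat\eta_T\longrightarrow[\eta]\quad\text{weakly, almost surely, as }T\to\infty .
\]
In the analytic case, this holds for every diffuse spectrum.
\end{theorem}

The estimator is not told $N$, nor the type of the spectrum. Time averages of the deformation are not assumed to converge.

The proof, in Appendix~\ref{ap:main}, uses the minimum distance method~\cite{Wo}. Following the idea of Kiefer and Wolfowitz~\cite{KW}, it replaces the incidental parameters by their distribution: seen from a uniformly chosen instant, the deformation is random and independent of $X$. The main difficulty is then the following statement.

\begin{theorem}
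\label{th:ident}
Let $X,\tilde X$ have atomless spectra $\eta,\tilde\eta$. Let $(b,\gamma)$ and $(\tilde b,\tilde\gamma)$ be random elements of $\cG_N$ with arbitrary laws, independent of $X$ and $\tilde X$ respectively. Assume that $b\,X\circ\gamma$ and $\tilde b\,\tilde X\circ\tilde\gamma$ have the same law. If $\eta$ is rough, or $\eta$ is determinate, or $B_n=n!$, then $[\eta]=[\tilde\eta]$. In the remaining case, $\tilde\eta$ has the same moments as a dilate of $\eta$.
\end{theorem}

The proof is in Appendix~\ref{ap:ident}. For rough spectra it extracts information on the deformation from the singularities of a Mellin transform of the covariance. For the other spectra it starts from the identity of the next subsection.

\begin{remark}
The laws in Theorem~\ref{th:ident} are continuous mixtures of Gaussian measures. Such mixtures often fail to be identifiable, even in dimension one (see~\cite{NN} and references therein). The theorem depends on the particular way in which deformations act on covariances.
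\end{remark}

\subsection{Explicit estimation for smooth signals}
In the rest of this section $\sigma_W=0$.

\subsubsection{Estimation procedure}
Suppose first that $X$ and $g$ are smooth. By the chain rule, $Y^{(j)}(t)$ equals $b(t)\gamma'(t)^jX^{(j)}(\gamma(t))$ plus a combination of lower derivatives of $X$ at $\gamma(t)$. The conditional standard deviation of $Y^{(j)}(t)$ given the lower derivatives of $Y$ at $t$ is thus
\begin{equation}
\label{eq:sj}
s_j=b(t)\gamma'(t)^j\sigma_j,\qquad\text{so that}\qquad\frac{s_{k-1}s_{k+1}}{s_k^2}=r_k .
\end{equation}
The $s_j$ change with $t$, possibly too fast to be estimated. We look instead for two statistics whose expectations have the ratio $\sqrt{r_k}$ at every instant, since such a relation survives time averaging.

For a cutoff $R\ge1$, define
\begin{gather*}
K(z)=\frac1{\sqrt{2\pi}}\int_{-R}^Re^{\ii uz}\dd u,\qquad
J(z)=2\int_0^Ru^{1/2}\cos(uz)\dd u,\\
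P(z)=\int_0^\infty\big(1-\mathbf 1_{u\le R}\cos(uz)\big)u^{-3/2}\dd u .
\end{gather*}
For $k\ge1$ and $z=(z_0,\dots,z_{k+1})$, let
\[
U_k(z)=K(z_0)\cdots K(z_k)\,P(z_{k+1}),\qquad
V_k(z)=K(z_0)\cdots K(z_{k-2})\,J(z_{k-1}),
\]
empty products being equal to one. As in Rice's formulas~\cite{Rice}, the factors $K$ approximate Dirac masses. They select the instants where the signal nearly has a multiple zero.

\begin{lemma}
\label{le:identity}
Let $Z=(Z_0,\dots,Z_{k+1})$ be a zero-mean Gaussian vector whose covariance has eigenvalues in $[\lambda,\Lambda]$, with $0<\lambda\le1$. Let $s_j$ be the conditional standard deviation of $Z_j$ given $Z_0,\dots,Z_{j-1}$. Put $\kappa=2^{3/4}\Gamma(3/4)$ and $\Pi=\kappa(s_0\cdots s_{k-2})^{-1}s_{k-1}^{-3/2}$. Then
\[
\big|\EE V_k(Z)-\Pi\big|+\bigg|\EE U_k(Z)-\Pi\sqrt{\frac{s_{k-1}s_{k+1}}{s_k^2}}\bigg|
\le C\lambda^{-k}e^{-\lambda R^2/8},
\]
where $C$ depends only on $k$ and $\Lambda$.
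\end{lemma}

By~\eqref{eq:sj}, the deformation enters the two main terms only through the common factor $\Pi$. We therefore set
\begin{equation}
\label{eq:estimator}
\hat r_k=\bigg(\int_0^{T-1}U_k(Z(t))\dd t\bigg/\int_0^{T-1}V_k(Z(t))\dd t\bigg)^{2},
\end{equation}
with $\hat r_k=1$ if the denominator vanishes. We consider two choices for $Z(t)$:
\begin{align}
\label{eq:samples}
Z(t)&=\big(Y(t),Y(t+h),\dots,Y(t+(k+1)h)\big),\qquad(k+1)h\le1,\\
\label{eq:jets}
Z(t)&=\big(Y(t),Y'(t),\dots,Y^{(k+1)}(t)\big).
\end{align}
The first one does not require $Y$ to be differentiable.

\subsubsection{Algorithm}
The estimates $\hat r_k$ are converted into a spectrum by Gaussian quadrature~\cite{GW}, as shown in Algorithm~\ref{alg}. No estimate of the deformation is formed.

\begin{algorithm}
\caption{Spectrum estimation without unwarping}
\label{alg}
\begin{algorithmic}
\STATE {\bf Initialization:} $n=\lfloor\log T\rfloor$, $h=1/\log T$, $R=\exp\sqrt{\log T}$, $\hat\beta_1=1$.
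\FOR{$k=1,\dots,n-2$}
\STATE Compute $\hat r_k$ from~\eqref{eq:estimator} and~\eqref{eq:samples}, and set $\hat\beta_{k+1}=\hat r_k\hat\beta_k$.
\ENDFOR
\STATE Diagonalize, in an orthonormal basis, the $n\times n$ Jacobi matrix with entries $\hat\beta_1,\dots,\hat\beta_{n-1}$.
\STATE Return the measure which weights each eigenvalue by the squared first coordinate of its eigenvector.
\end{algorithmic}
\end{algorithm}

\subsection{Performances of the explicit estimator}

\begin{theorem}
\label{th:rates}
Let $g$ satisfy~\eqref{eq:control}, with $b$ and $\gamma'$ uniformly continuous, and let $\omega$ be the sum of their moduli of continuity. Let $k\ge1$, and let $\eta$ be atomless with $m_{2k+4}<\infty$.
\begin{enumerate}
\item[(a)] Use~\eqref{eq:samples}, with $h\to0$, $R\ge h^{-(k+1)(k+2)}$ and $R^{k+2}q(T)^{1/2}\to0$. Then
\[
\hat r_k-r_k=O_P\big(h+\omega(h)+R^{k+2}q(T)^{1/2}\big).
\]
\item[(b)] Suppose that $b,\gamma\in C^{k+1}$ have bounded derivatives of orders $1$ to $k+1$, and that $(1+\xi^2)^{k+1}\dd\eta(\xi)$ has a bounded density. Use~\eqref{eq:jets}, with $R=\log T$. Then
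\[
\hat r_k-r_k=O_P\big(T^{-1/2}(\log T)^{k+2}\big).
\]
\item[(c)] If $\eta$ is diffuse and determinate, the output of Algorithm~\ref{alg} converges weakly, in probability, to the dilate of $\eta$ with unit second moment.
\end{enumerate}
\end{theorem}

Lemma~\ref{le:identity} and Theorem~\ref{th:rates} are proved in Appendix~\ref{ap:rates}.

\begin{remark}
The approximation in~\cite[Theorem~1]{MT} is useful when $\|a'\|_\infty$ and $\|\gamma''\|_\infty$ are small. For (a) and (c) it suffices that they are finite. Each normalized moment $m_{2n}/m_2^n$ is a polynomial in $r_1,\dots,r_{n-1}$. By (b), it is estimated within a logarithmic factor of the usual rate for empirical moments of a stationary signal.
\end{remark}

\section{Examples}
\label{se:examples}

\subsection{A fast warping}
Let $\eta$ have a bounded, compactly supported density. Take $b=1$ and $\gamma'(t)=1+\frac12\cos\nu t$, and denote time averages by $\langle\cdot\rangle$. The time-averaged spectrum of $Y$ has normalized fourth moment
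\[
\frac{\langle\EE Y''^2\rangle}{\langle\EE Y'^2\rangle^2}
=\frac{m_4\langle\gamma'^4\rangle+m_2\nu^2/8}{m_2^2\langle\gamma'^2\rangle^2}.
\]
This exceeds $m_4/m_2^2$ and is unbounded in $\nu$. In contrast, Theorem~\ref{th:rates}(b) gives $1+\hat r_1^2=m_4/m_2^2+O_P(T^{-1/2}\log^3T)$ for every fixed $\nu$.

\subsection{A deformation that cannot be recovered}

\begin{proposition}
\label{pr:ou}
Let $\rho(t)=e^{-|t|}$ be known and $\sigma_W=0$. There are $B$, $N$ and $c>0$ such that, for every integer $T\ge1$ and every estimator $\hat\gamma'$,
\[
\sup_{g\in\cG_N}\ \EE\,\frac1T\int_0^T(\hat\gamma'-\gamma')^2\dd t\ge c .
\]
\end{proposition}

\begin{IEEEproof}
Take a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi'|\le1/2$, and independent fair bits $\epsilon_k$. Let $\gamma(t)=t+\sum_k\epsilon_k\psi(t-k)$ and $b=\gamma'^{-1/2}$. These deformations lie in one $\cG_N$ for a suitable $B$. With $w$ a Brownian motion,
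\[
\mathrm dY=-\Big(\gamma'+\frac{\gamma''}{2\gamma'}\Big)Y\dd t+\sqrt2\dd w,\qquad Y(0)=X(0).
\]
By Girsanov's theorem, the likelihood relative to $\epsilon\equiv0$ is $\prod_{0\le k<T}e^{\epsilon_k\ell_k}$. Here $\ell_k$ is a fixed, almost surely finite functional of the segment $Y(k+\cdot)|_{[0,1]}$, whose law does not depend on $k$. The posterior variance of $\epsilon_k$ is $e^{\ell_k}(1+e^{\ell_k})^{-2}$. The Bayes risk is therefore $\|\psi'\|^2\,\EE[e^{\ell_0}(1+e^{\ell_0})^{-2}]>0$ for every $T$.
\end{IEEEproof}

This spectrum is diffuse and rough, so Theorem~\ref{th:main} recovers its shape under all these deformations.

\subsection{Role of the assumptions}
Gaussianity cannot be replaced by stationarity alone. If $\Phi$ is an independent uniform phase, $(2+\cos(t+\Phi))X(t)$ is strictly stationary, and its spectrum generally has a different shape from $\eta$. Given $\Phi$, it is a deformation of $X$. No estimator can be consistent for both descriptions.

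Atoms must be excluded even without deformation. Gaussian processes with the same two pairs of spectral lines and different positive weights have equivalent laws on the whole line.

\section{Conclusions}
One long realization of a warped and modulated Gaussian signal determines the shape of its spectrum. Slow variations are not needed, and neither is a consistent estimate of the deformation.

Three points remain open. For indeterminate spectra under smooth, nonanalytic deformations, we identify only the moments. The estimator of Theorem~\ref{th:main} is not computationally practical, and we have no rate for the spectrum as a whole. Finally, the bounds of Theorem~\ref{th:rates} deteriorate quickly with $k$, and we have not tested Algorithm~\ref{alg} numerically. The first few $\hat r_k$ could serve to check the spectra returned by methods such as JEFAS.

\appendices

\section{Proofs of Lemma~\ref{le:identity} and Theorem~\ref{th:rates}}
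\label{ap:rates}

We begin with a variance bound which is used in all three appendices.

\begin{lemma}
\label{le:var}
(a) Under~\eqref{eq:control}, if $f\in L^2$ is supported in an interval of length $T$, then
\[
\Var\int fY\dd t\le C\,Tq(T)\|f\|^2,\qquad C=C(N).
\]
This holds for any finite spectral measure, and for any measurable $b$ with $|b|\le N$.

(b) Let $Z$ be a zero-mean, mean-square continuous Gaussian process in $\RR^n$, with $\Var\int_0^TfZ_j\dd t\le AT\|f\|^2$ for all $f$ and $j$. If $F\in C^1(\RR^n)$ has a polynomially bounded gradient, then
\[
\Var\Big(\frac1T\int_0^TF(Z(t))\dd t\Big)\le nA\sup_t\EE|\nabla F(Z(t))|^2 .
\]
\end{lemma}

\begin{IEEEproof}
(a) We use Gallagher's large sieve argument~\cite{Ga}. Let $f$ be supported in $[-L/2,L/2]$. On an interval $I$ of length $1/L$,
\[
\sup_I|\hat f|^2\le L\int_I|\hat f|^2+2\int_I|\hat f\hat f'| .
\]
Summing over a partition of $\RR$ and using Plancherel's formula gives $\Var\int fX=\int|\hat f|^2\dd\eta\le4\pi Lq(L)\|f\|^2$. The position of the support is irrelevant by stationarity. For $Y$, substitute $x=\gamma(t)$, take $L=NT$, and use $q(NT)\le q(T)$.

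(b) The Gaussian Poincar\'e inequality~\cite[Section~5.5]{Bo} states that $\Var G\le\EE\|DG\|^2$, where $D$ is the Malliavin derivative. For the time average $G$ we have $DG=\sum_jT^{-1}\int_0^T\partial_jF(Z(t))z_j(t)\dd t$, where $z_j(t)$ represents $Z_j(t)$ in the underlying Hilbert space. By assumption the $j$th term has squared norm at most $AT^{-1}\int_0^T|\partial_jF(Z(t))|^2\dd t$. The Cauchy--Schwarz inequality concludes the proof.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{le:identity}}
Let $\varphi(u,y)$, with $u\in\RR^n$ and $y\in\RR$, be the characteristic function of $(Z_0,\dots,Z_n)$. Gram--Schmidt orthogonalization gives
\[
(2\pi)^{-n/2}\int_{\RR^n}\varphi(u,y)\dd u=(s_0\cdots s_{n-1})^{-1}e^{-s_n^2y^2/2}.
\]
We also have
\[
\int_\RR|y|^{1/2}e^{-s^2y^2/2}\dd y=\kappa s^{-3/2},\qquad
\int_0^\infty(1-e^{-s^2y^2/2})y^{-3/2}\dd y=\kappa s^{1/2},
\]
the second formula following from the first by integration by parts. With $n=k-1$ in the first line below and $n=k+1$ in the second,
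\begin{align*}
\EE V_k&=(2\pi)^{-n/2}\int_{[-R,R]^{n+1}}|y|^{1/2}\varphi(u,y)\dd u\dd y,\\
\EE U_k&=(2\pi)^{-n/2}\int_{[-R,R]^n}\int_0^\infty\Big(\varphi(u,0)-\mathbf 1_{y\le R}\frac{\varphi(u,y)+\varphi(u,-y)}2\Big)\frac{\mathrm dy}{y^{3/2}}\dd u .
\end{align*}
For $R=\infty$ these integrals equal $\Pi$ and $\kappa(s_0\cdots s_k)^{-1}s_{k+1}^{1/2}=\Pi\sqrt{s_{k-1}s_{k+1}}/s_k$. To control the truncation, note that
\[
\varphi(u,y)\le e^{-\lambda(|u|^2+y^2)/2},\qquad
|\varphi(u,y)-\varphi(u,0)|\le C\min(1,|y|)\,e^{-\lambda|u|^2/4}.
\]
The second bound holds because $\varphi=e^{-Q/2}$, with $Q$ the covariance form, and $|\partial_y\varphi|\le(\Lambda Q)^{1/2}e^{-Q/2}$. Hence the integrals converge absolutely, and the omitted regions contribute at most $C\lambda^{-(k+1)/2}e^{-\lambda R^2/8}$.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:rates}}
(a) Let $x_j=\gamma(t+jh)$, and let $D_j$ be $j!$ times the divided difference of $X$ at $x_0,\dots,x_j$. By the Hermite--Genocchi formula, $D_j$ is an average of $X^{(j)}$ over $[x_0,x_j]$. Since $m_{2k+4}<\infty$, we get $\|D_j-X^{(j)}(x_0)\|=O(h)$ for $j\le k+1$. The conditional standard deviation of $D_j$ given its predecessors is therefore $\sigma_j(1+O(h))$.

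By Newton's formula, $X(x_j)$ equals $D_j\prod_{i<j}(x_j-x_i)/j!$ plus a combination of $D_0,\dots,D_{j-1}$. The latter variables span the same space as $Z_0(t),\dots,Z_{j-1}(t)$. With $\delta=h+\omega(h)$, it follows that, uniformly in $t$,
\[
s_j(t)=b(t)(h\gamma'(t))^j\sigma_j(1+O(\delta)),\qquad
\frac{s_{k-1}s_{k+1}}{s_k^2}=r_k+O(\delta).
\]
The covariance of $Z(t)$ is bounded, and its determinant is $\prod_js_j^2\ge ch^d$, where $d=(k+1)(k+2)$. So Lemma~\ref{le:identity} applies with $\lambda=ch^d$, and its error is $O(h)$ because $R\ge h^{-d}$. The $s_j$ are bounded, so the time average $\bar\Pi$ of $\Pi$ is at least a positive constant.

The kernels satisfy $|K^{(i)}|\le CR^{1+i}$ and $|J^{(i)}|\le CR^{3/2+i}$ for $i=0,1$, as well as $|P(z)|\le C(1+|z|^{1/2})$ and $|P'|\le2R^{1/2}$. Thus $\nabla U_k(Z(t))$ and $\nabla V_k(Z(t))$ have $L^2$ norms $O(R^{k+2})$. Put $\varepsilon=R^{k+2}q(T)^{1/2}$. By Lemma~\ref{le:var}, the ratio in~\eqref{eq:estimator} is
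\[
\frac{\bar\Pi(\sqrt{r_k}+O(\delta))+O_P(h+\varepsilon)}{\bar\Pi+O_P(h+\varepsilon)}=\sqrt{r_k}+O_P(\delta+\varepsilon).
\]

(b) Now $Z(t)$ is the image of $(X^{(j)}(\gamma(t)))_{j\le k+1}$ by a bounded triangular matrix with diagonal $b\gamma'^j$. So~\eqref{eq:sj} is exact, $\lambda$ is bounded below, and the error in Lemma~\ref{le:identity} is $O(e^{-c\log^2T})$. Each $X^{(j)}$, $j\le k+1$, has a bounded spectral density. By Lemma~\ref{le:var}(a), Lemma~\ref{le:var}(b) applies with $A=C/T$. We conclude as in (a).

(c) For each fixed $k$, the parameters of Algorithm~\ref{alg} satisfy the conditions of (a) for large $T$. Each moment of the output is eventually a fixed polynomial in finitely many $\hat r_k$. It therefore converges in probability to the corresponding moment of the dilate of $\eta$ with $\beta_1=1$. Every sequence of values of $T$ tending to infinity has a subsequence along which all moments converge almost surely. Along it, determinacy gives weak convergence.\hfill\IEEEQED

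\section{Proof of Theorem~\ref{th:ident}}
\label{ap:ident}

\subsection{Conditioning a pair of mixtures}
Let $\Theta$ be the disjoint union of two copies of $\cG_N$. To $\theta=(b,\gamma)\in\Theta$ we attach the zero-mean Gaussian law $P_\theta$ on $L^2_{\rm loc}(\RR)$ with covariance
\[
\Sigma_\theta(t,s)=b(t)b(s)\rho(\gamma(t)-\gamma(s))
\]
on the first copy, and the same with $\tilde\rho$ on the second. We write $\Sigma_\theta(v,v)$ for the variance of $\langle Y,v\rangle$, and $\Sigma_\theta(t,v)$ for its covariance with $Y(t)$. Fix a countable set $\cV$ of test functions which is dense in $L^1$.

Let $\mu$ and $\tilde\mu$ be probability measures on the first and second copy. Call them \emph{confounded} if $\int P_\theta\dd\mu=\int P_\theta\dd\tilde\mu$. Since $\EE_\theta e^{\ii u\langle Y,v\rangle}=e^{-u^2\Sigma_\theta(v,v)/2}$, this holds if and only if $\Sigma_\theta(v,v)$ has the same law under $\mu$ and $\tilde\mu$ for each $v\in\cV$. The hypothesis of the theorem provides a confounded pair.

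Call a Borel map $F:\Theta\to\RR^\NN$ \emph{visible} if $(F(\theta),\Sigma_\theta(v,v))$ has the same law under $\mu$ and $\tilde\mu$ for each $v\in\cV$.

\begin{lemma}
\label{le:cond}
Let $\mu,\tilde\mu$ be confounded.
\begin{enumerate}
\item[(a)] If $F$ is visible, the conditional measures of $\mu$ and $\tilde\mu$ given $F=f$ are confounded for almost every $f$.
\item[(b)] Let $\Lambda_n(Y)$ and $F_n(\theta)$ be Borel maps into $\RR^\NN$ such that $\Lambda_n-F_n(\theta)\to0$ in $P_\theta$-probability, for $(\mu+\tilde\mu)$-almost every $\theta$. If $F_n$ converges $\mu$-almost everywhere, its limit extends to a visible map.
\item[(c)] If $\Sigma_\theta$ is $\mu$-almost surely constant, then $[\eta]=[\tilde\eta]$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) For almost every $f$, the conditional laws of $\Sigma_\theta(v,v)$ agree for all $v$ in the countable set $\cV$.

(b) Under the first mixture, $\Lambda_n$ converges in probability to some $\Lambda(Y)$. The same is then true under the second, so $F_n$ converges in $\tilde\mu$-probability. Let $F$ be the limit on each copy. In both models $F(\theta)=\Lambda(Y)$ almost surely, so $(F,Y)$ has the same law in both. Taking expectations of $\phi(F)e^{\ii u\langle Y,v\rangle}$, for bounded $\phi$, shows that $F$ is visible.

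(c) Each $\Sigma_\theta(v,v)$ takes the same constant value $\tilde\mu$-almost surely. Hence some $(b,\gamma)$ in the first copy and some $(\tilde b,\tilde\gamma)$ in the second have the same covariance. The diagonal gives $b=\tilde b$. With $\psi=\tilde\gamma\circ\gamma^{-1}$ we obtain $\rho(h)=\tilde\rho(\psi(x+h)-\psi(x))$ for all $x,h$.

Choose $x_n\to\infty$ with $\psi(x_n)/x_n\to c\in(0,\infty)$. For fixed $h$, the range of $x\mapsto\psi(x+h)-\psi(x)$ is an interval on which $\tilde\rho$ equals $\rho(h)$. It contains the average of this function over $[0,x_n]$, which tends to $ch$. Thus $\rho(h)=\tilde\rho(ch)$ for all $h$.
\end{IEEEproof}

Part (c) is a variant of the uniqueness result of~\cite{PS}. We will reach its hypothesis by conditioning once or twice.

\subsection{Rough spectra}
Let $p=\sup\{s\ge0:\int|\xi|^s\dd\eta<\infty\}$, and define $\tilde p$ likewise. Assume that one of them is finite. By symmetry we may suppose $p\le\tilde p$ and $p<\infty$.

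\medskip\noindent\textit{Step 1: multipliers.}
Call \emph{moment function} any $H(\theta)=\EE_\theta\prod_{i=1}^n\langle Y,v_i\rangle$, with $n\ge0$ and test functions $v_i$. Let $\cN$ be the space of finite signed measures $\tau$ on $\Theta$ which annihilate all moment functions. It contains $\mu-\tilde\mu$. A continuous function $F$ on $\Theta$ is a \emph{multiplier} if $F\tau\in\cN$ for all $\tau\in\cN$. (Null measures are localized in a similar spirit in~\cite{NN}, for univariate mixtures.)

Multipliers form an algebra, and $\Sigma_\theta(v,v)^n$ is proportional to a moment function. So a sequence of multipliers and $\Sigma_\theta(v,v)$ have the same joint moments under $\mu$ and $\tilde\mu$. These variables are bounded, hence \emph{every sequence of multipliers is visible}.

By Wick's formula,
\[
\EE_\theta\Big[Y(t)Y(s)\prod_i\langle Y,v_i\rangle\Big]
=\Sigma_\theta(t,s)H(\theta)+\sum_{i\ne j}\Sigma_\theta(t,v_i)\Sigma_\theta(s,v_j)H_{ij}(\theta),
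\]
where $H_{ij}$ is the moment function with $v_i,v_j$ omitted. The left side is a bounded pointwise limit of moment functions, so each $\tau\in\cN$ annihilates it. Moreover $\Sigma_\theta(t,v)=b(t)(\rho*v_\theta)(\gamma(t))$, with $\tilde\rho$ on the second copy, where $v_\theta=(bv/\gamma')\circ\gamma^{-1}$ is a test function. This is smooth in $t$, with each derivative bounded uniformly in $\theta$. Consequently
\begin{equation}
\label{eq:smooth}
(t,s)\mapsto\int H(\theta)\Sigma_\theta(t,s)\dd\tau(\theta)\quad\text{is }C^\infty,\qquad\text{for all }H\text{ and all }\tau\in\cN .
\end{equation}

\medskip\noindent\textit{Step 2: a Mellin transform.}
For bounded $f$ and $\Re z<0$, let
\[
\cM f(z)=\frac1{\Gamma(-z/2)}\int_0^1f(x)x^{-z-1}\dd x,\qquad M=\cM\rho,\qquad\tilde M=\cM\tilde\rho .
\]
Recall~\cite{GS} that $u_z=|x|^{-z-1}/(2\Gamma(-z/2))$ extends to an entire family of tempered distributions, and that $x^2u_z=-\frac z2u_{z-2}$. Away from $\xi=0$, its Fourier transform is $c(z)|\xi|^z$, where $c(z)=2^{-z-1}\sqrt\pi/\Gamma(\frac{z+1}2)$.

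Let $\chi$ be an even test function equal to one near $0$. For even $f$, the functions $\cM f$ and $\langle\chi u_z,f\rangle$ differ by an entire function. In particular $\cM f$ is entire when $f$ is even and smooth. Repeated integration by parts shows that the Fourier transform of $(1-\chi)u_z$ decays rapidly at infinity. Hence, for every $n$ and locally uniformly in $z$,
\begin{equation}
\label{eq:ft}
\widehat{\chi u_z}(\xi)=c(z)|\xi|^z+O(|\xi|^{-n}),\qquad|\xi|\ge1 .
\end{equation}
It follows that $M(z)-c(z)\int_{|\xi|>1}|\xi|^z\dd\eta$ is entire. So $M$ is holomorphic for $\Re z<p$, real on the real axis, and bounded as $z\uparrow0$.

Landau's theorem~\cite[Chapter~II, \S5]{Wi} states that the Laplace transform of a positive measure on a half-line is singular at the real point of its abscissa of convergence. Since $c(p)\ne0$, \emph{$M$ has no holomorphic extension to a neighborhood of $p$}. Likewise, $\tilde M$ is holomorphic for $\Re z<\tilde p$.

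\medskip\noindent\textit{Step 3: effect of a deformation.}
Fix $t$, and let $G_\theta$ be the transform $\cM$ of the even function $x\mapsto\Sigma_\theta(t+x/2,t-x/2)$. By~\eqref{eq:smooth},
\begin{equation}
\label{eq:entire}
\int HG_\theta\dd\tau\quad\text{is entire},\qquad\text{for all }H\text{ and all }\tau\in\cN .
\end{equation}
Make the odd change of variable $y=\gamma(t+x/2)-\gamma(t-x/2)$. On the first copy, $G_\theta(z)$ equals $\langle\chi u_z,\rho\,E(\cdot,z)\rangle$ up to an entire function, where
\[
E(y,z)=b(t+x/2)\,b(t-x/2)\Big(\frac yx\Big)^{z+1}\frac{\mathrm dx}{\mathrm dy}.
\]
This function is smooth and even in $y$ and entire in $z$. Write $E=e_0(z)+e_2(z)y^2+y^4E_4(y,z)$. With all derivatives taken at $t$, we have $y=\gamma'x+\gamma'''x^3/24+O(x^5)$ and $b(t+x/2)b(t-x/2)=b^2(1+(\log b)''x^2/4+O(x^4))$. Therefore
\begin{equation}
\label{eq:e}
e_0(z)=b^2\gamma'^z,\qquad
e_2(z)=b^2\gamma'^{z-2}\Big(\frac{(\log b)''}4+\frac{(z-2)\gamma'''}{24\gamma'}\Big).
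\end{equation}
By~\eqref{eq:ft}, the Fourier transform of $y^4\chi u_z$ is $O((1+|\xi|)^{\Re z-4})$. Multiplication by $E_4$, cut off outside the support of $\chi$, convolves it with a rapidly decaying function and preserves this bound. Integrating against $\eta$, we obtain
\begin{equation}
\label{eq:G}
G_\theta(z)=e_0(z)M(z)-\frac z2\,e_2(z)M(z-2)+\cR_\theta(z),
\end{equation}
where $\cR_\theta$ is holomorphic for $\Re z<p+4$. On the second copy the same holds with $\tilde M$. All bounds are uniform in $\theta$ and locally uniform in $z$, so~\eqref{eq:G} may be integrated in $\theta$.

Apply~\eqref{eq:entire} with $t=0$, $H=1$ and $\tau=\mu-\tilde\mu$. Let $f=\int e_0\dd\mu$ and $\tilde f=\int e_0\dd\tilde\mu$, which are entire and positive on $\RR$. By~\eqref{eq:G}, $fM-\tilde f\tilde M$ extends holomorphically to $\Re z<p+2$. As $M$ is singular at $p$, this forces $\tilde p=p$. It also gives
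\[
\tilde M=QM+D,\qquad Q=f/\tilde f,
\]
where $Q$ is holomorphic near $\RR$ and $D$ is holomorphic near $(-\infty,p+2)$. If $M$ has a simple pole at $p$, so has $\tilde M$. In that case the integrated form of~\eqref{eq:G} shows that $D$ has at most a simple pole at $p+2$.

Return to an arbitrary $t$. Put $e(\theta,z)=e_0(z)$ on the first copy and $e(\theta,z)=Q(z)e_0(z)$ on the second. On all of $\Theta$ we now have
\begin{equation}
\label{eq:G2}
G_\theta(z)=e(\theta,z)M(z)+D_\theta(z).
\end{equation}
Here $D_\theta$ is holomorphic in a neighborhood of $(-\infty,p+2)$ which does not depend on $\theta$. It has at most a simple pole at $p+2$ whenever $M$ has a simple pole at $p$.

\medskip\noindent\textit{Step 4: three cases.}
For any $H$ and any $\tau\in\cN$, let $\phi(z)=\int H(\theta)e(\theta,z)\dd\tau$, which is holomorphic near $\RR$. By~\eqref{eq:entire} and~\eqref{eq:G2}, $\phi M$ continues analytically along $(-\infty,p+2)$. The following cases depend only on $M$, and not on $t$, $H$ or $\tau$.

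\emph{Case 1: the singularity of $M$ at $p$ is not a simple pole.} Then $\phi(p)=\phi'(p)=0$, since otherwise $M=(\phi M)/\phi$ would have at most a simple pole. As $H$ and $\tau$ are arbitrary, $e(\cdot,p)$ and $\partial_ze(\cdot,p)$ are multipliers. On the first copy they equal $b^2\gamma'^p$ and $b^2\gamma'^p\log\gamma'$, and they determine $b(t)$ and $\gamma'(t)$.

In the two other cases, $M$ has a simple pole at $p$, with residue $\varrho\ne0$. Then $p>0$, because $M$ is bounded as $z\uparrow0$. Also $\phi(p)=0$, so $e(\cdot,p)$ is a multiplier. Put $M_1(z)=(z-p)(z-p-2)M(z)$. By~\eqref{eq:entire} and~\eqref{eq:G2}, $\phi M_1$ continues analytically along $(-\infty,p+2]$.

\emph{Case 2: $M_1$ does not continue analytically along $(-\infty,p+2]$.} Let $p_1\in(p,p+2]$ be the first point where continuation fails. Then $\phi(p_1)=0$, since otherwise division by $\phi$ would continue $M_1$ through $p_1$. So $e(\cdot,p_1)$ is a multiplier. On the first copy, $b^2\gamma'^p$ and $b^2\gamma'^{p_1}$ again determine $b(t)$ and $\gamma'(t)$.

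In Cases 1 and 2, collect these multipliers over all rational $t$. They form a visible map which is injective on the first copy. Parts (a) and (c) of Lemma~\ref{le:cond} give $[\eta]=[\tilde\eta]$.

\emph{Case 3: $M_1$ continues analytically along $(-\infty,p+2]$.} Then $M$ has at most a simple pole at $p+2$, with a real residue $\varrho'$. The residue of $G_\theta$ at $p+2$ is, on each copy, a fixed real combination of $e_0(p+2)$ and $e_2(p+2)$. By~\eqref{eq:entire} it is a multiplier. Let
\[
w=b^2\gamma'^p,\qquad\Sch\gamma=\frac{\gamma'''}{\gamma'}-\frac32\Big(\frac{\gamma''}{\gamma'}\Big)^2 .
\]
Substituting $\log b=\frac12\log w-\frac p2\log\gamma'$ in~\eqref{eq:e} and~\eqref{eq:G}, we find that on the first copy this residue is
\[
w\Big[\varrho'\gamma'^2-\frac{(p+2)\varrho}2\Big(\frac{(\log w)''}8-\frac p{12}\Sch\gamma\Big)\Big].
\]
The multipliers at rational $t$ therefore determine, on the first copy, the two functions
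\begin{equation}
\label{eq:inv}
w\qquad\text{and}\qquad\Sch\gamma+\alpha\gamma'^2,\qquad\text{where }\alpha=\frac{24\varrho'}{p(p+2)\varrho}.
\end{equation}
(The Schwarzian derivative is known to arise in the same way for the Wiener measure, see~\cite{BS}.) By Lemma~\ref{le:cond}(a), we may assume that $\mu$ is carried by a set on which both functions are fixed. One more conditioning is needed.

\medskip\noindent\textit{Step 5: end of Case 3.}
Fix $(b_0,\gamma_0)$ in that set, and let $Y_0=(Y/b_0)\circ\gamma_0^{-1}$. For any $(b,\gamma)$ in the same set, put $\psi=\gamma\circ\gamma_0^{-1}$. By~\eqref{eq:inv} and the chain rule $\Sch\gamma=(\Sch\psi\circ\gamma_0)\gamma_0'^2+\Sch\gamma_0$,
\[
Y_0=\psi'^{-p/2}X\circ\psi,\qquad\Sch\psi+\alpha\psi'^2=\alpha .
\]
For $y=1/\psi'$, the last equation reads $-yy''+\frac12y'^2+\alpha=\alpha y^2$. Differentiation gives $y'''+2\alpha y'=0$. By~\eqref{eq:control}, $y$ is bounded on $\RR$. So $y$ is constant if $\alpha\le0$, and has period $2\pi/\sqrt{2\alpha}$ if $\alpha>0$. In either case there is $\ell>0$, independent of $\theta$, such that the law of $Y_0$ under $P_\theta$ is invariant under translation by $\ell$, for $\mu$-almost every $\theta$.

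For $v\in\cV$, consider
\[
\Lambda_n=\frac1n\sum_{j=1}^n\langle Y_0,v(\cdot-j\ell)\rangle^2 .
\]
On both copies, $Y_0$ is a deformed stationary signal with atomless spectrum, and it satisfies~\eqref{eq:control} with $N^2$. The covariance matrix $\mathbf C$ of the $n$ pairings has trace $O(n)$. By Lemma~\ref{le:var}(a), its operator norm is $o(n)$. Hence $\Var_\theta\Lambda_n=2n^{-2}\operatorname{tr}\mathbf C^2\to0$ for every $\theta$.

For $\mu$-almost every $\theta$, $\EE_\theta\Lambda_n=\Var_\theta\langle Y_0,v\rangle$ for all $n$. By Lemma~\ref{le:cond}(b), the family of these variances, $v\in\cV$, extends to a visible map. It determines $\Sigma_\theta$, so parts (a) and (c) give $[\eta]=[\tilde\eta]$.

\subsection{Spectra with finite moments}
We may now assume $p=\tilde p=\infty$, so that paths are smooth. The vector $Z=(Y(0),\dots,Y^{(k+1)}(0))$ has the same law in both mixtures. Under $P_\theta$, the eigenvalues of its covariance are bounded above and below uniformly in $\theta$. By~\eqref{eq:sj} and Lemma~\ref{le:identity},
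\[
\lim_{R\to\infty}\frac{\EE U_k(Z)}{\EE V_k(Z)}
\]
equals $\sqrt{r_k}$ in the first mixture and $\sqrt{\tilde r_k}$ in the second. So $r_k=\tilde r_k$ for all $k$, and $\tilde\eta$ has the moments of a dilate of $\eta$. This proves the determinate case and the last assertion of the theorem.

\subsection{Indeterminate spectra and analytic deformations}
Let $B_n=n!$ and let $\eta$ be indeterminate. After dilating $\tilde\eta$, rescaling $\tilde\gamma$ and enlarging $N$, both spectra have the same moments. Put $L_k=m_{2k}^{1/(2k)}$, so that $\|X^{(j)}(x)\|\le L_k^j$ for $j\le k$, with equality for $j=k$. Carleman's criterion~\cite{Akh} states that $\sum_k1/L_k=\infty$ implies determinacy. Hence $k/L_k\to0$ along a subsequence, to which we restrict $k$. The arguments below apply to both copies.

\medskip\noindent\textit{The warping is visible.}
Let $S$ be a smooth process, let $f$ and $\psi$ be analytic near $t$ with $\psi'(t)>0$, and let $A>1$. The coefficient of $S^{(j)}(\psi(t))$ in $(f\,S\circ\psi)^{(n)}(t)$ is $n!/j!$ times the coefficient of $\zeta^n$ in $f(t+\zeta)(\psi(t+\zeta)-\psi(t))^j$. Cauchy's estimate on a small circle $|\zeta|=\varepsilon$ gives
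\begin{equation}
\label{eq:cauchy}
\|(f\,S\circ\psi)^{(n)}(t)\|\le C\sum_{j=0}^n(n/\varepsilon)^{n-j}(A\psi'(t))^j\|S^{(j)}(\psi(t))\|,
\end{equation}
with $C$ and $\varepsilon$ independent of $n$. Write $\gamma'=\gamma'(t)$. For large $k$, \eqref{eq:cauchy} yields
\begin{equation}
\label{eq:upper}
\|Y^{(n)}(t)\|\le Ck\,(A\gamma'L_k)^n,\qquad n\le k .
\end{equation}
Applying~\eqref{eq:cauchy} to $X=(Y/b)\circ\gamma^{-1}$ at the point $\gamma(t)$ gives
\[
L_k^k\le C\sum_{j=0}^k(k/\varepsilon)^{k-j}(A/\gamma')^j\|Y^{(j)}(t)\| .
\]
By~\eqref{eq:upper}, the terms with $j<k/2$ add up to at most $Ck^2A^{2k}(k/(\varepsilon L_k))^{k/2}L_k^k=o(L_k^k)$. Since $k/\varepsilon\le L_k$ for large $k$, some $j\in[k/2,k]$ satisfies $\|Y^{(j)}(t)\|\ge(\gamma'L_k/A)^j/(Ck)$.

With probability $1-O(1/k)$, all the ratios $|Y^{(j)}(t)|/\|Y^{(j)}(t)\|$, $j\le k$, lie in $[k^{-2},k]$. As $A>1$ is arbitrary,
\[
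L_k^{-1}\max_{k/2\le j\le k}|Y^{(j)}(t)|^{1/j}\longrightarrow\gamma'(t)\quad\text{in }P_\theta\text{-probability}.
\]
Apply Lemma~\ref{le:cond}(b) at all rational $t$, and then part (a). We may thus assume that $\gamma$ is one fixed function, the same in both mixtures.

\medskip\noindent\textit{The amplitude is visible.}
Now $Y_0=Y\circ\gamma^{-1}=b_0X$, where $b_0=b\circ\gamma^{-1}$ is analytic. Leibniz's formula and the bound $\binom ki|b_0^{(i)}(x)|\le C(k/\varepsilon)^i$ give
\[
\big\|L_k^{-k}Y_0^{(k)}(x)-b_0(x)\zeta_k\big\|=O(k/L_k),\qquad\zeta_k=L_k^{-k}X^{(k)}(x).
\]
The $\zeta_k$ are standard Gaussian variables. Their covariances are the inner products of the unit vectors $(\ii\xi/L_k)^k$ of $L^2(\eta)$, or of $L^2(\tilde\eta)$. These vectors tend to zero uniformly on bounded sets, hence weakly. Choose $k_1<k_2<\cdots$ such that $|\EE\zeta_{k_i}\zeta_{k_j}|\le1/j$ for $i<j$, for both spectra. Then $n^{-1}\sum_{i\le n}\zeta_{k_i}^2\to1$ in $L^2$, and
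\[
\frac1n\sum_{i\le n}\big(L_{k_i}^{-k_i}Y_0^{(k_i)}(x)\big)^2\longrightarrow b_0(x)^2\quad\text{in }P_\theta\text{-probability}.
\]
So the values of $b_0$ at rational points are visible. After conditioning on them, $\mu$ is a Dirac mass, and Lemma~\ref{le:cond}(c) completes the proof.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:main}}
\label{ap:main}

\subsection{Construction of the estimator}
For a deformation $g$ and a finite measure $\eta$, write
\[
\cF_gv(\xi)=\int v(t)b(t)e^{\ii\xi\gamma(t)}\dd t,\qquad
\Sigma_g^\eta(v,v)=\int|\cF_gv|^2\dd\eta .
\]
Fix a test function $\chi\ge0$ supported in $[-1,1]$ with integral one, and let $\chi_n(t)=n\chi(nt)$. Enlarge $\cV$ so that it contains all the differences $\chi_n-\chi_{n'}$. List the pairs $(v,k)$ with $v\in\cV$ and $k\ge1$ as $(v_j,k_j)_{j\ge1}$. For $T=2^l$, put
\[
\Lambda_{j,l}=\frac3T\int_{T/3}^{2T/3}\big\langle Y+\sigma_WW,\,v_j(\cdot-t)\big\rangle^{2k_j}\dd t .
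\]
Let $\mu_{g,l}$ be the law of the shift $g_t$ for $t$ uniform in $[T/3,2T/3]$. The expectation of $\Lambda_{j,l}$ is
\begin{equation}
\label{eq:mean}
E_{j,l}(g,\eta)=(2k_j-1)!!\int\big(\Sigma_{g'}^\eta(v_j,v_j)+\sigma_W^2\|v_j\|^2\big)^{k_j}\dd\mu_{g,l}(g').
\end{equation}
Integrating the pairing in $\Lambda_{j,l}$ against $f(t)$ gives $\langle Y+\sigma_WW,f*v_j\rangle$, and $\|f*v_j\|\le\|v_j\|_1\|f\|$. So Lemma~\ref{le:var} gives
\[
\Var\Lambda_{j,l}\le C(N,j)\,2^{-l/N}\qquad\text{on }\cG_N\times\cE_N,
\]
with constants which we take nondecreasing in $N$. Choose $J_l\to\infty$ so slowly that $\sum_{j\le J_l}C(J_l,j)\le l$, and that $v_1,\dots,v_{J_l}$ are supported in $[-T/3,T/3]$. The statistics $\Lambda_{j,l}$, $j\le J_l$, then depend only on the observation on $[0,T]$.

For each $N$ and $l$, fix a sequence in $\cG_N\times\cE_N$ whose vectors $(E_{j,l})_{j\le J_l}$ are dense among all those arising from $\cG_N\times\cE_N$. Say that a term \emph{fits} if $\max_{j\le J_l}|E_{j,l}-\Lambda_{j,l}|<1/l$. Take the least $N$ for which a term fits, and let $(g^l,\eta_l)$ be the first such term. This selection is measurable.

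Let $I_l$ be the largest integer $I$ such that all pairs $(\chi_n-\chi_{n'},1)$ with $n<n'\le I$ occur among the first $J_l$ pairs. Then $I_l\to\infty$. Let $\eta_l'$ be the restriction of $\eta_l$ to $\{|\xi|\le\sqrt{I_l}\}$. For $2^l\le T<2^{l+1}$, define
\[
\hat\eta_T=\big[\eta_l'/\eta_l'(\RR)\big],
\]
with a fixed default value if no term fits or if $\eta_l'=0$.

\subsection{Consistency}
Let the true pair $(g,\eta)$ belong to $\cG_N\times\cE_N$. Once $J_l\ge N$, Chebyshev's inequality gives
\[
P\Big(\max_{j\le J_l}|\Lambda_{j,l}-E_{j,l}(g,\eta)|\ge\frac1{2l}\Big)\le4l^3\,2^{-l/N}.
\]
By the Borel--Cantelli lemma, almost surely and for all large $l$,
\begin{equation}
\label{eq:fit}
(g^l,\eta_l)\in\cG_N\times\cE_N,\qquad
\max_{j\le J_l}|E_{j,l}(g^l,\eta_l)-E_{j,l}(g,\eta)|\le2/l .
\end{equation}
The rest of the argument is deterministic.

We first show that $(\eta_l')$ is tight. For $g'\in\cG_N$, integration by parts gives $|\cF_{g'}\chi_n(\xi)|\le Cn/|\xi|$. Also $|\cF_{g'}\chi_I(\xi)|\ge1/(2N)$ for $|\xi|\le I/N$, because the phase is then at most one on the support of $\chi_I$. Hence, for a constant $C'$ and for $I_l\ge N^2$,
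\[
|\cF_{g'}(\chi_n-\chi_{I_l})(\xi)|\ge\frac1{4N}\qquad\text{when }C'n\le|\xi|\le\sqrt{I_l}.
\]
Apply~\eqref{eq:fit} to the pair $(\chi_n-\chi_{I_l},1)$. The noise terms in~\eqref{eq:mean} cancel, so for $n<I_l$
\[
\eta_l'(|\xi|\ge C'n)\le16N^2\Big(\frac2l+\sup_{g'\in\cG_N}\Sigma^\eta_{g'}(\chi_n-\chi_{I_l},\chi_n-\chi_{I_l})\Big).
\]
By continuity of $\rho$, the supremum tends to zero as $n\to\infty$, uniformly in $I_l>n$. Tightness follows.

From any subsequence, extract a further one along which $\eta_l'\to\nu$, $\mu_{g,l}\to\mu$ and $\mu_{g^l,l}\to\tilde\mu$ weakly. This is possible because $\cG_N$ is compact. The measure $\nu$ is symmetric, and it is atomless because $\eta_l\in\cE_N$.

For $v\in\cV$, the functions $|\cF_{g'}v|^2$, $g'\in\cG_N$, are equicontinuous and uniformly $O((1+|\xi|)^{-2})$. So $\Sigma^{\eta_l}_{g'}(v,v)\to\Sigma^\nu_{g'}(v,v)$ uniformly in $g'$. Let $l\to\infty$ in~\eqref{eq:mean} and~\eqref{eq:fit}. We find that $\Sigma^\eta_{g'}(v,v)$ under $\mu$ and $\Sigma^\nu_{g'}(v,v)$ under $\tilde\mu$ have the same moments. They are bounded, so they have the same law. In particular $\nu\ne0$.

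Set $\tilde\eta=\nu/\nu(\RR)$, absorb the factor $\sqrt{\nu(\RR)}$ in the amplitudes under $\tilde\mu$, and enlarge $N$ accordingly. The two mixtures are then confounded, and Theorem~\ref{th:ident} gives $[\tilde\eta]=[\eta]$. Thus $\hat\eta_{2^l}\to[\eta]$ along the extracted subsequence. Since the initial subsequence was arbitrary, $\hat\eta_T\to[\eta]$.\hfill\IEEEQED

\end{document}
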